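# On the Kantorovich Constant of an Ostrowski-Type Method in Hilbert and Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an Ostrowski-type method with the integral divided difference, assuming no smoothness beyond a Lipschitz first derivative. Let $h$ be the usual Kantorovich quantity. In Hilbert space the method converges whenever $h\le 1/2$. This constant is optimal, and our error bounds are attained at $h=1/2$. In every Banach space the method converges whenever $h\le 0.49$. However, there is a five-dimensional Banach space in which it breaks down for some $h<1/2$. Thus, unlike that of Newton's method, its optimal constant depends on the geometry of the space. A criterion for general divided differences and a local convergence radius are also given.

**Keywords:** Ostrowski-type method; Kantorovich condition; Hilbert space; Banach space; semi-local convergence

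## 1. Introduction

Let $E,E_1$ be real Banach spaces, let $D\subset E$ be open, and let $F:D\to E_1$ be continuously Fréchet differentiable. The problem is to approximate a solution $x_*$ of
$$F(x)=0. \tag{1}$$
Starting from $x_0\in D$, the Ostrowski-type method computes
$$
\begin{aligned}
y_k&=x_k-F'(x_k)^{-1}F(x_k),\\
x_{k+1}&=y_k-\big(2[y_k,x_k;F]^{-1}-F'(x_k)^{-1}\big)F(y_k).
\end{aligned}\tag{2}
$$
Except in Theorem 3, the divided difference is
$$[u,v;F]=\int_0^1F'(v+s(u-v))\,ds. \tag{3}$$

Method (2) descends from Ostrowski's scalar iteration [1]. Grau-Sánchez, Grau and Noguera [2] obtained order four for smooth systems, and the influence of the divided difference on the order is discussed in [3]. The closest work to ours is the semi-local theorem of C. I. Argyros, I. K. Argyros, Joshi, Regmi and George [4, Theorem 1], which uses only first derivatives and divided differences. (The second substep is printed there with $F(x_k)$, but the proofs use $F(y_k)$, as in (2).) Two Ostrowski-type methods were later compared under first-derivative conditions in [5].

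Let $\eta$ bound the first Newton step, let $L$ be a Lipschitz constant of $F'(x_0)^{-1}F'$, and put $h=L\eta$. Newton's method converges in every Banach space if $h\le1/2$ [6,7]. So does the two-step Newton method with frozen derivative [8, Corollary 3.1]; see also [9]. We know of no such result for (2). The difficulty is that (2) relies on a cancellation in
$$F'(x_k)+F'(y_k)-2[y_k,x_k;F].$$
This operator vanishes for the quadratic majorant, but it can be of size $\|y_k-x_k\|$ when $F'$ is merely Lipschitz.

The theorem in [4] has two limitations. Its hypothesis $\|F'(x_0)^{-1}F'(w)\|\le L_4\|w-x_0\|$ cannot hold at $w=x_0$. Moreover, whatever $L_4$ is, its majorizing sequence fails for the polynomial $\frac13-t+\frac12t^2$, for which $h=1/3$ (Example 2).

We prove the following.

- In Hilbert space, $h\le1/2$ suffices, and $\|x_k-x_*\|\le2\eta(7/24)^k$ (Theorem 1). The constant $1/2$ is optimal, and the bound is attained at $h=1/2$.
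- In any Banach space, $h\le0.49$ suffices (Theorem 2).
- In a suitable five-dimensional Banach space, $h<1/2$ does not suffice (Theorem 5).
- For the general divided differences of [4], the $L_4$ hypothesis can be removed, and there is a closed-form criterion with constant $4/9$ (Theorem 3).

Several of our tools are classical. Majorization is due to Kantorovich [6], the affine invariant formulation to Deuflhard and Heindl [7], and the use of a ball centered at the first Newton iterate to Ostrowski [1]. The multiplier argument in Lemma 5 is in the spirit of the performance estimation technique of Drori and Teboulle [10].

Section 2 treats the scalar sequences. Sections 3 and 4 give the semi-local and the local analysis. Section 5 contains the examples, including the counterexample, and Section 6 concludes.

## 2. Majorizing Sequences

**Definition 1.** Scalar sequences $0=t_0\le s_0\le t_1\le s_1\le\cdots$ *majorize* method (2) if, for all $k$,
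$$\|y_k-x_k\|\le s_k-t_k,\qquad \|x_{k+1}-y_k\|\le t_{k+1}-s_k .$$

Let $\eta>0$. In Hilbert space we shall use
$$\eta_k=\eta(7/24)^k,\qquad t_k=2\eta-2\eta_k,\qquad s_k=2\eta-\eta_k. \tag{4}$$
Here $s_k-t_k=\eta_k$ and $t_{k+1}-s_k=\frac5{12}\eta_k$.

General divided differences require a second pair. Given positive $L,L_0,L_1,L_2,L_3$, set $t_0=0$, $s_0=\eta$ and
$$
\begin{gathered}
\alpha_k=s_k-t_k,\qquad \beta_k=\frac{L\alpha_k^2}{2(1-L_0t_k)},\qquad
\gamma_k=\beta_k\Big(1+\frac{2L_2\alpha_k}{1-L_1(s_k+t_k)}\Big),\\
t_{k+1}=s_k+\gamma_k,\qquad
s_{k+1}=t_{k+1}+\frac{L_2\alpha_k\beta_k+L_3\alpha_k\gamma_k+\frac L2\gamma_k^2}{1-L_0t_{k+1}} .
\end{gathered}\tag{5}
$$

**Lemma 1.** *Suppose that*
$$L_0t_k<1\quad\text{and}\quad L_1(s_k+t_k)<1\qquad\text{for all }k. \tag{6}$$
*Then the sequences (5) increase to a common limit $s_*\le1/L_0$.*

**Proof.** All denominators are positive, so $t_k\le s_k\le t_{k+1}<1/L_0$. □

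**Lemma 2.** *If $L=L_0=2L_1=2L_2=2L_3=M$ and $M\eta\le4/9$, then (6) holds.*

**Proof.** Put $\rho_k=1-Mt_k$, $h_k=M\alpha_k/\rho_k$ and $\omega(t)=\frac{t^2(2+t)}{2(2-t)}$. Suppose that $\rho_k>0$ and $0\le h_k\le4/9$, as is the case for $k=0$. Then $1-L_1(s_k+t_k)=\rho_k(1-h_k/2)>0$, and (5) gives
$$\rho_{k+1}=\rho_k\big(1-h_k-\omega(h_k)\big),\qquad
h_{k+1}=\frac{h_k^3/4+h_k\omega(h_k)/2+\omega(h_k)^2/2}{(1-h_k-\omega(h_k))^2}.$$
The function $\omega$ is increasing and $\omega(4/9)=88/567$. Hence $\rho_{k+1}\ge\frac{227}{567}\rho_k>0$ and $h_{k+1}\le\frac{22016}{51529}<\frac49$. □

## 3. Semi-Local Convergence

Open and closed balls are denoted by $U(x,r)$ and $U[x,r]$. The conditions (H) are:

**(H1)** $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$, where $\eta>0$.

**(H2)** $\Omega:=U[y_0,\eta]\subset D$, and for all $u,v\in\Omega$,
$$\|F'(x_0)^{-1}(F'(u)-F'(v))\|\le L\|u-v\|.$$

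Note that $x_0\in\Omega\subset U[x_0,2\eta]$.

**Normalization.** Method (2) is invariant under affine changes of the variable and invertible linear changes of the equations. If $L\eta\le H$, put $c=\eta/H$ and replace $F$ by $x\mapsto c^{-1}F'(x_0)^{-1}F(x_0+cx)$. We may then assume
$$E_1=E,\qquad x_0=0,\qquad F'(0)=I,\qquad L=1,\qquad \eta=H. \tag{7}$$

Assume (7) with $H\le1/2$, and write $G(x)=x-F(x)$. Then $\|G'(x)\|\le\|x\|$ on $\Omega$. Set
$$d=y_0=G(0),\qquad J=G'(d),\qquad K=\int_0^1G'(sd)\,ds .$$
Since $\|K\|\le H/2$, the operator $[y_0,x_0;F]=I-K$ is invertible, so $x_1$ exists. Define
$$g=-F(d)=Kd,\qquad w=(I-K)^{-1}g,\qquad q=Kw,\qquad e=x_1-d.$$
Then
$$w=g+q,\qquad e=2w-g=g+2q,\qquad \|g\|\le\frac{H^2}2,\qquad \|q\|\le\frac{H^3}{2(2-H)}. \tag{8}$$
In particular $\|e\|\le H$, so $x_1\in\Omega$. Since $x_1=G(d)+2Kw$, expanding $G$ at $d$ gives
$$-F(x_1)=Je-2Kw+r,\qquad \|r\|\le\tfrac12\|e\|^2. \tag{9}$$

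Three auxiliary results are needed.

**Lemma 3.** *Let $A$ be an operator-valued function on $[0,1]$ with Lipschitz constant $c$ and $A(0)=0$. Then, for all vectors $a,b$,*
$$\Big\|A(1)a+\int_0^1A(s)b\,ds\Big\|\le c\int_0^1\|a+(1-s)b\|\,ds .$$

**Proof.** Take a functional $\varphi$ of norm one, and put $f_a(s)=\varphi(A(s)a)$ and $f_b(s)=\varphi(A(s)b)$. These functions are Lipschitz, and
$$f_a(1)+\int_0^1f_b\,ds=\int_0^1\big(f_a'(s)+(1-s)f_b'(s)\big)\,ds .$$
For almost every $s$, the integrand is the derivative at $t=s$ of $t\mapsto\varphi\big(A(t)(a+(1-s)b)\big)$. It is therefore at most $c\|a+(1-s)b\|$. The Hahn–Banach theorem completes the proof. □

**Lemma 4.** *Let one step of (2) lead from $x$ through $y$ to $x_+$. Suppose that $F'$ is $L$-Lipschitz on a convex set containing $x$, $y$ and a zero $x_*$ of $F$. Suppose also that $\|F'(x)^{-1}\|\le1/\rho$ and $\|[y,x;F]^{-1}\|\le1/\sigma$. Put $a=\|x-x_*\|$, $b=\|y-x_*\|$ and $c=\|y-x\|$. Then*
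$$b\le\frac{La^2}{2\rho},\qquad \|x_+-x_*\|\le\frac{Lb}{\sigma}\Big(\frac{b+c}2+\frac{Lc(a+c)}{4\rho}\Big). \tag{10}$$

**Proof.** Put $B=F'(x)$, $C=[y,x;F]$ and $T=[y,x_*;F]$. The first estimate follows from $B(y-x_*)=F(x_*)-F(x)-B(x_*-x)$.

Since $F(y)=T(y-x_*)$,
$$C(x_+-x_*)=\big\{(2C-B-T)+(B-C)B^{-1}(B-T)\big\}(y-x_*).$$
Apply Lemma 3 to $A(s)=F'(x+s(y-x))-B$ and pairs of vectors $(v,-2v)$. This gives $\|F'(y)+B-2C\|\le Lc/2$. Also $\|F'(y)-T\|\le Lb/2$, so $\|2C-B-T\|\le L(b+c)/2$. Finally, $\|B-C\|\le Lc/2$ and $\|B-T\|\le L(a+c)/2$. □

The next inequality replaces the missing cancellation in Hilbert space.

**Lemma 5.** *Let $V$ be a finite-dimensional Euclidean space, and let $p(s)$, $0\le s\le1$, be a measurable family of linear maps on $V$ with $\|p(s)\|\le1$. Let $\varphi,W\in V$ with $\|\varphi\|=1$, and put $b=2\int_0^1(1-s)p(s)W\,ds$. Then*
$$S:=\int_0^1\Big\langle\varphi,\;p(s)\big(\tfrac72\varphi+b+(8s-4)W\big)\Big\rangle ds\le4+\tfrac32\|W\|^2-\|b\|^2 .$$

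**Proof.** Set $\alpha=\frac92$, $n=6(1-s)$ and $N=\frac{13}2+2s$. Define
$$m=\frac{\varphi+3b}4,\qquad c=\frac{7\varphi+2b}9,\qquad \xi=\varphi-m,\qquad \zeta=c-W,$$
and put $X=\|\xi\|$, $Y=\|\zeta\|$.

Since $\int_0^1n\,pW\,ds=3b$ and $8s-4+n=N-\alpha$, we have $S+3\langle m,b\rangle=\int_0^1T\,ds$, where
$$
\begin{aligned}
T&=\langle\varphi,p(\alpha c+(N-\alpha)W)\rangle-n\langle\xi,pW\rangle\\
&=N\Big\langle\varphi-\frac nN\xi,\;p\Big(W+\frac\alpha N\zeta\Big)\Big\rangle+\frac{n\alpha}N\langle\xi,p\zeta\rangle .
\end{aligned}
$$
We use $2\langle u,pv\rangle\le\|u\|^2+\|v\|^2$ in the first term and $\langle\xi,p\zeta\rangle\le XY$ in the second. The identities
$$
\begin{aligned}
N\|\varphi-\tfrac nN\xi\|^2&=N-n+n\|m\|^2-nX^2+n^2X^2/N,\\
N\|W+\tfrac\alpha N\zeta\|^2&=(N-\alpha)\|W\|^2+\alpha\|c\|^2-\alpha Y^2+\alpha^2Y^2/N
\end{aligned}
$$
then yield
$$2T\le N-n+n\|m\|^2+(N-\alpha)\|W\|^2+\alpha\|c\|^2-nX^2-\alpha Y^2+\frac{(nX+\alpha Y)^2}N. \tag{11}$$

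By convexity, $1/N\le\frac2{13}(1-s)+\frac2{17}s$. Hence
$$\int_0^1\frac{(nX+\alpha Y)^2}N\,ds\le\frac{384X^2+846XY+\frac{1215}2Y^2}{221}\le4X^2+\frac92Y^2 .$$
The last inequality is equivalent to $500X^2-846XY+387Y^2\ge0$, which holds because $423^2<500\cdot387$.

Integrating (11), with $\int_0^1n\,ds=3$ and $\int_0^1N\,ds=\frac{15}2$, we obtain
$$2S\le\tfrac92+3\|m-b\|^2-3\|b\|^2+3\|W\|^2+\alpha\|c\|^2+X^2 .$$
Let $Z=\|\varphi-b\|^2$. Then $\|m-b\|^2=Z/16$, $X^2=9Z/16$ and $\alpha\|c\|^2=\frac72+\|b\|^2-\frac79Z$. Therefore
$$2S\le8+3\|W\|^2-2\|b\|^2+\big(\tfrac34-\tfrac79\big)Z,$$
and the last term is nonpositive. □

We can now prove the main result.

**Theorem 1.** *Let $E$ be a Hilbert space, and let (H) hold with $h=L\eta\le1/2$. Then the iterates of (2)–(3) are well defined, remain in $\Omega$, are majorized by (4), and converge to a solution $x_*\in\Omega$ of (1). Moreover,*
$$\|x_k-x_*\|\le2\eta(7/24)^k,\qquad \|y_k-x_*\|\le\eta(7/24)^k. \tag{12}$$
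*If $h<1/2$, then also $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^3)$.*

**Proof.** Assume (7) with $H=1/2$. By (8), $\|g\|\le1/8$, $\|q\|\le1/24$ and $\|e\|\le5/24$. Thus $\|G'(x_1)\|\le17/24$, so $F'(x_1)$ is invertible with $\|F'(x_1)^{-1}\|\le24/7$. We claim that $v=y_1-x_1$ satisfies
$$\|v\|\le\nu:=7/48. \tag{13}$$

Suppose $v\ne0$ and put $\varphi=v/\|v\|$. Use $F'(x_1)v=-F(x_1)$, (9) and $\|G'(x_1)-J\|\le\|e\|$ to get
$$(\|v\|-\nu)\langle\varphi,F'(x_1)\varphi\rangle\le\Theta-\nu,$$
where
$$\Theta=\langle\varphi,J(e+\nu\varphi)-2Kw\rangle+\tfrac12\|e\|^2+\nu\|e\|.$$
Since $\langle\varphi,F'(x_1)\varphi\rangle\ge7/24$, it suffices to show that $48\Theta\le7$.

Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{\varphi,w,q\}$. The matrix function $s\mapsto2\Pi G'(sd)|_V$ vanishes at $0$ and is $1$-Lipschitz. Its derivative $p(s)$ exists almost everywhere and has norm at most one. On $V$,
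$$\Pi J=\tfrac12\int_0^1p(s)\,ds,\qquad \Pi K=\tfrac12\int_0^1(1-s)p(s)\,ds.$$
Put $W=6w$ and $b=24q$. The equality $q=\Pi Kw$ is precisely the relation between $b$ and $W$ in Lemma 5. Since $e=w+q$, we also have
$$48\langle\varphi,J(e+\nu\varphi)-2Kw\rangle=S .$$
Let $\beta=\|b\|\le1$. By (8), $\|W\|\le(3+\beta)/4$ and $48\|e\|\le6+4\beta$. Lemma 5 gives
$$
\begin{aligned}
48\Theta&\le4+\frac{3(3+\beta)^2}{32}-\beta^2+\frac{(6+4\beta)^2+14(6+4\beta)}{96}\\
&=7-\frac{(1-\beta)(87-71\beta)}{96}\le7 .
\end{aligned}
$$
This proves (13).

Since $\frac5{24}+2\nu=\frac12$, we have $U[y_1,\nu]\subset\Omega$. On this ball $F'(x_1)^{-1}F'$ has Lipschitz constant $24/7=1/(2\nu)$.

In the original variables, we have proved the following implication. If (H) holds at $x_0$ with constants $\eta_0$ and $1/(2\eta_0)$, then:

- $x_1$ exists and $\|x_1-y_0\|\le\frac5{12}\eta_0$;
- (H) holds at $x_1$ with constants $\eta_1$ and $1/(2\eta_1)$;
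- $U[y_1,\eta_1]\subset U[y_0,\eta_0]$.

By induction, all iterates exist, lie in $\Omega$, and are majorized by (4). They therefore converge to some $x_*\in\Omega$ satisfying (12). As $F'$ is bounded on $\Omega$, we get $F(x_k)=-F'(x_k)(y_k-x_k)\to0$, so $F(x_*)=0$.

If $h<1/2$, Lemma 4 applies to $F'(x_0)^{-1}F$ at every step, with $\rho=\sigma=1-2h$. Since $c\le a+b$ in (10), the cubic estimate follows. □

For an arbitrary norm, we show that two steps reach the ball of local convergence. The proof uses Theorem 4 below, which depends only on Lemma 4.

**Theorem 2.** *Let $E$ be any Banach space, and let (H) hold with $L\eta\le0.49$. Then the iterates of (2)–(3) are well defined, remain in $\Omega$, and converge to a solution $x_*\in\Omega$ of (1). Moreover,*
$$\|x_k-x_*\|\le0.151\,\eta\,(0.98)^{3^{k-2}}\qquad(k\ge2).$$

**Proof.** Assume (7) with $H=0.49$. All decimal upper bounds below are rounded upwards.

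*The solution.* Put $R=1-H-\sqrt{1-2H}\le0.3686$. On $U[d,R]\subset\Omega$, expansion at $d$ gives $\|G(x)-d\|\le(H+R)^2/2=R$. Also $\|G'(x)\|\le0.8586$ there. Hence $G$ has a fixed point $x_*=d+u$ with $\|u\|\le0.3686$, and $\|F'(x_*)^{-1}\|\le1/0.1414$.

*The first step.* By (8),
$$\|g\|\le0.1201,\qquad \|q\|\le0.039,\qquad \|e\|\le\frac{H^2(2+H)}{2(2-H)}\le0.198 .$$
Thus $\|x_1\|\le0.688$. We have $u=g+Ju+r_*$ with $\|r_*\|\le\|u\|^2/2$. Setting $z=x_*-x_1$, we obtain
$$u-w=Ju-Kw+r_*,\qquad z=Ju-2Kw+r_*,\qquad u-2w=z-g .$$
Apply Lemma 3 to $A(s)=G'(sd)$. The integrands are convex, so the trapezoidal rule, with one and two subintervals respectively, bounds the integrals from above:
$$
\begin{aligned}
\|u-w\|&\le\tfrac H2\big(\|u\|+\|u-w\|\big)+\tfrac12\|u\|^2,\\
\|z\|&\le\tfrac H4\big(\|u\|+2\|u-w\|+\|z\|+\|g\|\big)+\tfrac12\|u\|^2 .
\end{aligned}
$$
Solving these inequalities in turn gives $\|u-w\|\le0.2096$ and $\|z\|\le0.2042$.

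Next, $e-2(1-s)w=(2s-1)g+2sq$. So (9) and Lemma 3 give
$$\|F(x_1)\|\le H\big(\tfrac12\|g\|+\|q\|\big)+\tfrac12\|e\|^2\le0.0682 .$$

*The second step.* We have $\|F'(x_1)^{-1}\|\le1/0.312$, whence $\|y_1-x_1\|\le0.2186$. Thus $\|y_1-d\|\le0.4166$ and $y_1\in\Omega$. Moreover,
$$\|I-[y_1,x_1;F]\|\le0.688+0.1093<1,$$
so $x_2$ exists. Lemma 4, with $\rho=0.312$ and $\sigma=0.2027$, yields $\|y_1-x_*\|\le0.0669$ and
$$\|x_2-x_*\|\le\frac{0.0669}{0.2027}\Big(\frac{0.2855}2+\frac{0.2186\cdot0.4228}{1.248}\Big)<0.072 .$$

*The remaining steps.* The ball $U[x_*,0.072]$ lies in $\Omega$, since $0.3686+0.072<H$. Theorem 4 applies on this ball, starting from $x_2$, with $\ell=1/0.1414$ and $\rho_*=0.073528$. Hence all later iterates exist and lie in $\Omega$, and
$$\|x_k-x_*\|\le\rho_*(0.072/\rho_*)^{3^{k-2}}\qquad(k\ge2).$$
Multiplying by the scale factor $\eta/0.49$ gives the stated bound. □

We now allow an arbitrary divided difference $[\cdot,\cdot;F]:D\times D\to\mathcal L(E,E_1)$. The following conditions (G) are the Lipschitz conditions of [4], without the one involving $L_4$.

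**(G1)** $\|F'(x_0)^{-1}(F'(u)-F'(x_0))\|\le L_0\|u-x_0\|$ for all $u\in D$.

**(G2)** For all $u,v\in D_0:=D\cap U(x_0,1/L_0)$,
$$
\begin{aligned}
\|F'(x_0)^{-1}(F'(u)-F'(v))\|&\le L\|u-v\|,\\
\|F'(x_0)^{-1}([u,v;F]-F'(x_0))\|&\le L_1(\|u-x_0\|+\|v-x_0\|),\\
\|F'(x_0)^{-1}([u,v;F]-F'(v))\|&\le L_2\|u-v\|,\\
\|F'(x_0)^{-1}([u,v;F]-F'(u))\|&\le L_3\|u-v\|.
\end{aligned}
$$

**Theorem 3.** *Suppose that (H1), (G) and (6) hold, and that $U[x_0,s_*]\subset D$. Then method (2) is well defined, is majorized by (5), and converges to a solution $x_*$ of (1), with $\|x_k-x_*\|\le s_*-t_k$.*

*In particular, under (H1) and (G), the method converges to a solution if $M=\max\{L,L_0,2L_1,2L_2,2L_3\}$ satisfies $M\eta\le4/9$ and $U[x_0,1/M]\subset D$.*

**Proof.** We may assume $F'(x_0)=I$. Suppose that $\|x_k-x_0\|\le t_k$ and $\|y_k-x_k\|\le\alpha_k$, as holds for $k=0$. Put $B=F'(x_k)$ and $C=[y_k,x_k;F]$. The Banach lemma and $\|F(y_k)\|\le L\alpha_k^2/2$ give
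$$\|B^{-1}F(y_k)\|\le\beta_k,\qquad \|C^{-1}\|\le\frac1{1-L_1(s_k+t_k)}.$$
Therefore the vector
$$v:=x_{k+1}-y_k=-\big(I+2C^{-1}(B-C)\big)B^{-1}F(y_k)$$
has norm at most $\gamma_k$, and $\|x_{k+1}-x_0\|\le t_{k+1}$. Further,
$$F(x_{k+1})=(C-B)B^{-1}F(y_k)+(F'(y_k)-C)v+\big(F(y_k+v)-F(y_k)-F'(y_k)v\big).$$
All segments involved lie in $D_0$. Hence $\|F(x_{k+1})\|\le(1-L_0t_{k+1})\alpha_{k+1}$, and so $\|y_{k+1}-x_{k+1}\|\le\alpha_{k+1}$. This completes the induction.

Lemma 1 gives convergence and the error bound, and $\alpha_k\to0$ gives $F(x_*)=0$. For the last assertion, enlarge the constants to those of Lemma 2. □

We close the section with the standard uniqueness statement.

**Proposition 1.** *Under the hypotheses of Theorem 1 or Theorem 2, $x_*$ is the only solution of (1) in $\Omega$.*

**Proof.** Suppose that $\bar x\ne x_*$ is another one. Then
$$\|I-F'(x_0)^{-1}[\bar x,x_*;F]\|\le L\Big(\eta+\int_0^1\|x_*+s(\bar x-x_*)-y_0\|\,ds\Big)\le2h .$$
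In Hilbert space the last inequality is strict, by strict convexity. In both cases $[\bar x,x_*;F]$ is therefore invertible. This contradicts $[\bar x,x_*;F](\bar x-x_*)=0$. □

## 4. Local Convergence

Let $\ell>0$ and $\rho_*=0.52/\ell$. On $[0,0.52]$ define
$$\psi_1(t)=\frac t{2(1-t)},\qquad
\psi_2(t)=\frac{t\psi_1\big(1+2\psi_1+\psi_1(1+\psi_1)(2+\psi_1)\big)}{2-t(1+\psi_1)},$$
where $\psi_1=\psi_1(t)$ in the second formula. Both $\psi_1(t)$ and $\psi_2(t)/t^2$ are increasing. Also $\psi_1(0.52)=13/24$ and $\psi_2(0.52)<0.99$.

The conditions (C) are:

**(C1)** $F(x_*)=0$ and $F'(x_*)$ is invertible.

**(C2)** For some $r\in(0,\rho_*]$, we have $U[x_*,r]\subset D$, and $F'(x_*)^{-1}F'$ is $\ell$-Lipschitz on this ball.

**Theorem 4.** *Under (C), for every $x_0\in U[x_*,r]$ the iterates of (2)–(3) are well defined, remain in $U[x_*,r]$, and converge to $x_*$, with*
$$\|x_{k+1}-x_*\|\le0.99\,\|x_k-x_*\|^3/\rho_*^2 .$$

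**Proof.** Normalize so that $F'(x_*)=I$ and $\ell=1$. Suppose that $t=\|x_k-x_*\|\le r$. Then $\|F'(x_k)^{-1}\|\le1/(1-t)$, and the usual Newton estimate gives $\|y_k-x_*\|\le t\psi_1(t)\le t$. Hence
$$\|I-[y_k,x_k;F]\|\le t(1+\psi_1(t))/2<1,$$
so $x_{k+1}$ exists. Apply Lemma 4 with $\rho=1-t$, $\sigma=1-t(1+\psi_1(t))/2$ and $c\le t(1+\psi_1(t))$. It gives
$$\|x_{k+1}-x_*\|\le t\psi_2(t)\le0.99\,t^3/\rho_*^2\le0.99\,t .$$
The assertions follow by induction. □

## 5. Examples

**Example 1 (sharpness of Theorem 1).** Let $F(t)=\eta-t+Lt^2/2$ on $\mathbb R$, with $x_0=0$. If $L\eta>1/2$, there is no solution. If $L\eta=1/2$, then $F(t)=L(2\eta-t)^2/2$. Writing $m=2\eta-x_k$, method (2) gives
$$2\eta-y_k=\frac m2,\qquad 2\eta-x_{k+1}=\frac m2-\frac m3+\frac m8=\frac{7m}{24}.$$
Thus equality holds in (12) for every $k$.

**Example 2 (comparison with [4]).** Take $L=1$ and $\eta=1/3$ in Example 1, so that $L_0=1$ and $L_1=L_2=L_3=1/2$. The sequence of [4, formula (3)] gives, independently of $L_4$,
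$$t_1=\frac7{15},\qquad s_1=\frac{221}{240},\qquad t_2\ge s_1+\frac{(s_1-t_1)^2}{2(1-s_1)}>1.$$
This violates the requirement $t_k<1/L_0$ of [4]. Theorems 1, 2 and 3 all apply.

The last example shows that Theorem 1 does not extend to all Banach spaces.

**Theorem 5.** *There exist a norm on $\mathbb R^5$, a $C^1$ map $\widetilde F:\mathbb R^5\to\mathbb R^5$ and an index $N$ with the following properties. The derivative $\widetilde F'$ is globally $1$-Lipschitz, $\widetilde F'(0)=I$, and $\|\widetilde F(0)\|<1/2$. Method (2)–(3), started at $0$, reaches a point $x_N$ at which $\widetilde F'$ is singular.*

**Proof.** We first construct a map on $(\mathbb R^4,\|\cdot\|_\infty)$, with $L=1$ and $\eta=1/2$, for which an iterate leaves the closed unit ball.

*Step 1: the map.* Put $\kappa=1/12288$ and
$$\chi(t)=\int_0^t\min\{\max\{s,0\},\tfrac18\}\,ds,\qquad \vartheta(t)=\tfrac12\big(\max\{t-819\kappa,0\}\big)^2 .$$
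Thus $\chi(t)=t/8-1/128$ for $t\ge1/8$. Let $0<\varepsilon\le1/8$, and let $b$ be a smooth function that vanishes near $0$ and satisfies $|b''|\le1/8$. Both are chosen below. Define $F(\xi)=\xi-G(\xi)$ by
$$
\begin{aligned}
G_1&=\tfrac12(1+\xi_1^2),\qquad G_2=G_1-1-\chi(\xi_1),\qquad G_3=G_1-\tfrac12\chi(\xi_1-\xi_2),\\
G_4&=\tfrac12(1+\xi_4^2)-\varepsilon\vartheta(\xi_4-\xi_3)-\tfrac18(\xi_4-\xi_1)^2-b(\xi_4-\xi_1).
\end{aligned}
$$
Then $G'(0)=0$ and $G(0)=\frac12(1,-1,1,1)$.

We check that each $G_i'$ is $1$-Lipschitz. This is clear for $i=1,2$. For $i=3,4$, put $\xi=u-v$. Then $(G_i'(u)-G_i'(v))\zeta$ has the form
$$\xi_j\zeta_j-\sum_lc_l(\xi_j-\xi_l)(\zeta_j-\zeta_l),\qquad c_l\ge0,\quad \sum_lc_l\le\tfrac12 .$$
Here $j=1$ or $j=4$, and the $c_l$ are difference quotients of $\chi'/2$, or of $\varepsilon\vartheta'$ and $t/4+b'(t)$. Such a form is a convex combination of $\xi_j\zeta_j$ and the forms
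$$\xi_j\zeta_j-\tfrac12(\xi_j-\xi_l)(\zeta_j-\zeta_l)=\tfrac12\xi_j(\zeta_j+\zeta_l)+\tfrac12\xi_l(\zeta_j-\zeta_l).$$
Each of these has modulus at most $\|\xi\|_\infty\|\zeta\|_\infty$, as required.

To compute the iterates, use the variables
$$m=1-\xi_1,\qquad \lambda=\xi_1-\xi_2,\qquad \mu=\xi_1-\xi_3,\qquad \delta=\xi_4-\xi_1$$
and the equivalent system with components
$$
\begin{gathered}
F_1=-\tfrac12m^2,\qquad F_1-F_2=\lambda-1-\chi(1-m),\qquad F_1-F_3=\mu-\tfrac12\chi(\lambda),\\
f:=F_4-F_1=m\delta-\tfrac38\delta^2+\varepsilon\vartheta(\delta+\mu)+b(\delta).
\end{gathered}
$$
This system is triangular, and all diagonal entries met below are nonzero. By Example 1, $m(x_k)=m_k:=(7/24)^k$ and $m(y_k)=m_k/2$. We write
$$x_{k+1}=y_k+2W-V,\qquad V=-F'(x_k)^{-1}F(y_k),\qquad W=-[y_k,x_k;F]^{-1}F(y_k).$$
Subscripts on $V,W$ denote increments of the new variables. Thus $V_m=-m_k/8$ and $W_m=-m_k/6$.

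*Step 2: the variables $\lambda$ and $\mu$.* In the coordinates $(\xi_1,\lambda,\mu)$, the first three components of the vectors in (8) are
$$d=(\tfrac12,1,0),\qquad g=(\tfrac18,\tfrac7{128},\tfrac{15}{256}),\qquad q=(\tfrac1{24},\tfrac7{384},\tfrac{35}{8192}).$$
Indeed, the nonzero entries in these rows of $K$ are $K_{11}=\frac14$, $K_{21}=\frac7{64}$ and $K_{32}=\frac{15}{256}$. Hence $\lambda(x_1)>1$ and $\mu(x_1)=825\kappa$. On the segment $[x_0,y_0]$ we have $\delta=\mu=0$ and $f=\partial_mf=\partial_\mu f=0$. So $\delta(x_1)=0$.

The second and third equations are affine in the convex region $\{m<7/8,\ \lambda>1/8\}$, which contains $x_1$. A Newton substep solves affine equations exactly, and the second substep preserves them. By induction, $y_1$ and all later iterates lie in this region and satisfy
$$\lambda=\frac{143}{128}-\frac m8,\qquad \mu=810\kappa-\frac m{128}. \tag{14}$$
In particular, $\mu(y_1)=796\kappa$. Thus $\mu$ exceeds the threshold $819\kappa$ at $x_1$ and at no other iterate.

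*Step 3: making $\delta$ positive.* For the moment take $b=0$. Write $m=7/24$, $\delta'=\delta(y_1)$ and $\epsilon_1=\kappa^2\varepsilon$. At $x_1$ we have $\vartheta=18\kappa^2$ and $\vartheta'=6\kappa$, and the Newton increment of $\mu$ is $-29\kappa$. The last Newton equation gives
$$\delta'=\frac{156\,\epsilon_1}{m+6\kappa\varepsilon}.$$
As $\varepsilon\to0$, we get $f(y_1)=78\epsilon_1+O(\varepsilon^2)$. The mean of $\vartheta'(\delta+\mu)$ over $[x_1,y_1]$ is $18\kappa/29+O(\varepsilon)$. By (14), $V_\mu=7\kappa/2$ and $W_\mu=14\kappa/3$. The last rows of the systems for $V$ and $W$ now give
$$mV_\delta=-(78+21)\epsilon_1+O(\varepsilon^2),\qquad
\tfrac34mW_\delta=\big(-78+13-\tfrac{84}{29}\big)\epsilon_1+O(\varepsilon^2).$$
Consequently,
$$\delta_2:=\delta(x_2)=\delta'+2W_\delta-V_\delta=\frac{6433}{87}\,\frac{\epsilon_1}m+O(\varepsilon^2).$$
Since $6433/87<156$, we can fix $\varepsilon$ so small that $0<\delta_2<\delta'<9\kappa$.

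This step is unchanged for any $b$ with compact support in $(0,\delta_2)$. Indeed, $b$ enters it only through $b(0)$, $b'(0)$ and $b(\delta')$.

*Step 4: increasing $\delta/m$.* Choose a smooth function $\beta$ supported in $[2/5,3/5]$ with $\beta(1/2)=1$. Choose $0<\theta\le1/300$ with $\theta\max|\beta''|\le1/8$. Starting at $k=2$, and as long as $\delta_k\le m_k$, define
$$n_k=m_k-\tfrac34\delta_k,\qquad \tau_k=\frac{\theta\delta_k}{n_k},\qquad
\delta_{k+1}=\delta_k\Big[\frac7{24}+\tau_k\Big(\frac{32}{9+24\tau_k}-1\Big)\Big]. \tag{15}$$
Put $r_k=\delta_k/m_k$. Then $\theta r_k\le\tau_k\le4\theta$, and the expression in parentheses lies in $[2,3]$. Hence
$$0<\delta_{k+1}<\delta_k/3,\qquad r_{k+1}\ge r_k+6\theta r_k^2 .$$
There is therefore a first index $N$ with $\delta_N>m_N$. Set
$$b(t)=-\theta\sum_{k=2}^{N-1}\delta_k^2\,\beta(t/\delta_k).$$
The summands have disjoint supports in $(0,\delta_2)$, so $|b''|\le1/8$. For $2\le k<N$, the function $b$ vanishes near $\delta_k$, and $b(\delta_k/2)=-\theta\delta_k^2$.

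We show by induction that $\delta(x_k)=\delta_k$ for $2\le k\le N$. By (14) and $\delta_k<9\kappa$, the term $\vartheta$ vanishes throughout these steps. Omitting the index $k$, the Newton substep gives $\delta(y)=\delta/2$, and $f(y)=\delta(m+n)/8-\theta\delta^2$. The last rows of the two linear systems are
$$\delta V_m+nV_\delta=-f(y),\qquad \tfrac34\delta W_m+\big(\tfrac34n+2\theta\delta\big)W_\delta=-f(y).$$
Their solutions are
$$V_\delta=-\frac\delta8+\tau\delta,\qquad W_\delta=-\frac\delta6+\frac{16\tau\delta}{9+24\tau}.$$
Thus $\delta/2+2W_\delta-V_\delta$ agrees with (15), which completes the induction. The fourth coordinate of $x_N$ is therefore $1-m_N+\delta_N>1$.

*Step 5: breakdown with $h<1/2$.* Let $F_\gamma=F+\gamma G(0)$. Its derivative is that of $F$, and $\|F_\gamma(0)\|_\infty=(1-\gamma)/2$. The first $N$ steps depend continuously on $\gamma$ near $0$. Fix $\gamma>0$ so small that they are well defined and the fourth coordinate $a$ of the resulting $x_N$ still exceeds $1$.

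Give $\mathbb R^4\times\mathbb R$ the norm $\|\xi\|_\infty+|c|$, and define
$$\widetilde F(\xi,c)=\big(F_\gamma(\xi),\;c(1-\xi_4/a)\big).$$
Then $\widetilde F'(0)=I$ and $\|\widetilde F(0)\|<1/2$. If $u-v=(\xi,c)$, then
$$\|(\widetilde F'(u)-\widetilde F'(v))(\zeta,c')\|\le\|\xi\|_\infty\|\zeta\|_\infty+|c|\,\|\zeta\|_\infty+\|\xi\|_\infty|c'| ,$$
so $\widetilde F'$ is $1$-Lipschitz.

On $\{c=0\}$ the derivative is block diagonal. Hence, as long as they exist, the iterates for $\widetilde F$ are those for $F_\gamma$ with a zero appended. For $\gamma=0$, the points $x_k,y_k$ with $k<N$ have fourth coordinate at most $1$. For small $\gamma$ these coordinates are therefore less than $a$, so all $N$ steps exist. At $(x_N,0)$ the last row of $\widetilde F'$ vanishes. □

## 6. Conclusions

For method (2) with the integral divided difference and a Lipschitz derivative, the optimal Kantorovich constant over Hilbert spaces is exactly $1/2$. Let $h_B$ be the supremum of the numbers $H$ such that (H) and $L\eta\le H$ guarantee a well-defined iteration converging to a solution in every Banach space. Theorems 2 and 5 give
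$$0.49\le h_B<\tfrac12 .$$
The exact value of $h_B$ is not determined here.

## References

1. Ostrowski, A.M. *Solution of Equations in Euclidean and Banach Spaces*; Academic Press: New York, NY, USA, 1973.
2. Grau-Sánchez, M.; Grau, À.; Noguera, M. Ostrowski type methods for solving systems of nonlinear equations. *Appl. Math. Comput.* **2011**, *218*, 2377–2385.
3. Grau-Sánchez, M.; Noguera, M.; Amat, S. On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods. *arXiv* **2011**, arXiv:1110.2281.
4. Argyros, C.I.; Argyros, I.K.; Joshi, J.; Regmi, S.; George, S. On the semi-local convergence of an Ostrowski-type method for solving equations. *Symmetry* **2021**, *13*, 2281.
5. Argyros, I.K.; George, S.; Argyros, C.I. A comparison between two Ostrowski-type fourth order methods for solving equations under the same set of conditions. *Adv. Nonlinear Var. Inequal.* **2022**, *25*, 59–68.
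6. Kantorovich, L.V.; Akilov, G.P. *Functional Analysis*; Pergamon Press: Oxford, UK, 1982.
7. Deuflhard, P.; Heindl, G. Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.* **1979**, *16*, 1–10.
8. Ling, Y.; Liang, J. Semilocal convergence analysis for two-step Newton method under generalized Lipschitz conditions in Banach spaces. *arXiv* **2018**, arXiv:1810.12533.
9. Magreñán Ruiz, Á.A.; Argyros, I.K. Two-step Newton methods. *J. Complex.* **2014**, *30*, 533–553.
10. Drori, Y.; Teboulle, M. Performance of first-order methods for smooth convex minimization: A novel approach. *Math. Program.* **2014**, *145*, 451–482.
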